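# The Poisson Floor for Hidden Epidemic Compartments – A Sharp Super-Spreading Threshold in Large Branching Epidemics and a Finite-Population Bound for a Nine-Compartment COVID-19 Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The accuracy of an epidemic state estimator is sometimes compared with a "Poisson floor": a compartment of mean size $x$ has counting noise of variance about $x$. Hidden infectious individuals, however, generate observable cases, so it is not clear that this variance limits estimation. This paper determines when it does.

The general results concern branching epidemics with Poisson transmission, bounded rates, a fixed horizon, and a background incidence of order $n$. The estimator may be nonlinear and may use the complete history of every case outside the compartment. It is not told who infected whom.

We obtain four results. First, a variational formula gives the optimal mean-square error up to a factor $1+O(1/n)$. Second, the floor holds, up to an additive constant, whenever the infector of a new case is at most twice as likely to be counted in the compartment as the case itself. Third, for a memoryless class that receives a fraction $\rho$ of cases and causes at most a fraction $\theta$ of them, we find the best possible multiple of $x$ that bounds the error from below as $n\to\infty$. It equals one if and only if $\theta\le2\rho$. Fourth, the branching version of the nine-compartment model of Melhani et al. satisfies the factor-two criterion at the calibrated rates, for every bounded transmission history. In the full nonlinear, finite-population version, every estimator of the super-spreader count from hospitalizations, deaths and vaccinations has mean-square error at least $0.995$ times its mean, excluding the initial super-spreaders.

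## 1. Introduction

### 1.1. Motivation and Context

Melhani et al. [1] reconstruct a nine-compartment COVID-19 model from hospitalizations $H$, fatalities $F$ and the vaccinated stock $V$ with an Extended Kalman Filter. For the super-spreader compartment $P$, of mean size about $14$, they report a root-mean-square error (RMSE) of one person on a deterministic reference trajectory. They compare this with a "Poisson stochastic floor" of $\sqrt{14}$ persons, and they note that their filter tracks the mean and not the count.

This raises the question studied here: **when the epidemic is made of individuals, is the Poisson floor a lower bound for every estimator?**

Two effects compete. One extra infectious individual produces extra visible cases, which helps the observer. It also produces extra hidden members of its own compartment, which hinders the observer. We show that the balance has a sharp threshold.

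### 1.2. Limitations of Existing Error Bounds

The closest results address the two effects separately.

*First*, Penn et al. [2] prove, under a mild condition, that prevalence in a time-varying branching epidemic has variance larger than its mean. That variance is unconditional, so it does not bound the error once surveillance data are used.

*Second*, estimation through a Poisson reporter is well studied in cell biology. For an externally produced species, Hinczewski and Thirumalai [3] find the optimal linear error to be $2/(1+\sqrt{1+\Xi})$ times the mean, where $\Xi$ measures the signal strength. Related limits for feedback control are due to Lestas, Vinnicombe and Paulsson [4]. In the setting of [3] any signal beats the Poisson floor, but the signalling events do not create new copies of the hidden species, as infections do.

*Third*, bounds from linear or diffusion approximations can fail for discrete populations [5, 6]. Poisson approximations to epidemic filters [7] are effective for parameter inference, but an approximation does not by itself bound the error of other estimators.

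**Table 1.** Related results.

| Reference | Uses data | Hidden class reproduces | Statement |
|---|---|---|---|
| [1] | Yes | Yes | Floor used as a benchmark |
| [2] | No | Yes | Unconditional variance exceeds the mean |
| [3] | Yes | No | Optimal linear error is below the mean |
| This work | Yes | Yes | Sharp large-population bound for all estimators |

We know of no earlier criterion for the validity of the floor.

**Choice of method.** The lower bound is a covariance inequality of Bayesian Cramér–Rao type [8]. Its score is a point-process innovation in the sense of Baddeley, Møller and Pakes [9]. The upper bound is the classical duality of linear least squares, and the test functions of Section 4.2 are the power weights familiar from Hardy's inequality. The new steps are the evaluation of the score's variance through the infector of a typical case, and the solution of the resulting extremal problem.

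### 1.3. Contributions of This Work

*Scope note.* Theorem 3 concerns the full nonlinear model at any population size. The other results concern branching models, in which susceptible depletion is prescribed. Their remainder constants depend on the horizon and on the rate bound.

- **Optimal error.** Theorem 1 determines the minimum mean-square error up to a factor $1+O(1/n)$, and a linear estimator attains this accuracy.
- **Criterion for the floor.** Proposition 1 gives the factor-two condition. It covers total infectious prevalence for many non-exponential infectious periods (Corollary 1).
- **Sharp threshold.** Theorem 2 gives the best constant for a memoryless class, on both sides of $\theta=2\rho$.
- **Calibrated model.** Theorems 3 and 4 treat the model of [1].

Section 2 defines the models. Section 3 computes the optimal error, Section 4 derives the threshold, and Section 5 treats the nine-compartment model. Section 6 concludes.

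## 2. Mathematical Model

### 2.1. Compartmental Structure

The *individual-based version* of the model in [1] is the Markov population process with the following per-capita rates. The force of infection is $\Phi=\beta(t)[I_1+1.5(I_2+P)]/N$, and $\rho_3:=1-\rho_1-\rho_2$.

| Transition | Rate |
|---|---|
| $S\to V$, $V\to S$, $R\to S$ | $w_1(t)$, $\psi$, $\delta_w$ |
| $S\to E$, $V\to E$ | $\Phi$, $(1-\sigma)\Phi$ |
| $E\to I_1,\ I_2,\ P$ | $\kappa\rho_1$, $\kappa\rho_3$, $\kappa\rho_2$ |
| $I_1\to I_2$ | $m$ |
| $I_1,\ I_2,\ P\to H$ | $\gamma_a$ |
| $I_1,\ I_2,\ P\to R$ | $\gamma_i+r_1$, $\gamma_i+r_2$, $\gamma_i$ |
| $I_1,\ I_2,\ P\to F$ | $\delta_i$, $\delta_i$, $\delta_p$ |
| $H\to R$, $H\to F$ | $\gamma_r$, $\delta_h$ |

Births enter $S$ at a constant rate, and natural deaths occur at per-capita rate $\mu$. The calibrated values that we need, with time in days, are
$$
\kappa=\gamma_a=0.2,\quad \gamma_i=0.1,\quad r_1=r_2=0.05,\quad m=\delta_i=\delta_p=0.005,\quad \rho_1=0.58,\quad \rho_2=0.001 .
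$$
Put $\kappa'=\kappa+\mu$. The total exit rates from $I_1,I_2,P$ are then
$$
\alpha_1=\kappa'+0.160,\qquad \alpha_2=\kappa'+0.155,\qquad \alpha_P=\kappa'+0.105. \tag{1}
$$

In the *branching version*, $S$ and $V$ are replaced by deterministic functions, such as the solution of the differential equations. Each member of $I_1$ then infects at a deterministic rate $b(\cdot)$, and each member of $I_2$ or $P$ at rate $1.5\,b(\cdot)$.

### 2.2. Point-Process Formulation

Sections 3 and 4 use a more general branching model. Fix a horizon $t$. A *case* $z$ consists of a time $s=s(z)\in(0,t]$ of onset of infectiousness and a complete subsequent history, with values in a standard Borel space. Given its onset time, a case has law $K_s(dz)$, independently of the past. Write $\pi(dz)=ds\,K_s(dz)$.

A case $z$ generates new onsets as a Poisson process with measurable rate $b_z(u)\ge0$, which vanishes for $u\le s(z)$. If it infects others at rate $r_z(v)$, and latent periods are independent with possibly defective law $g$, then
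$$
b_z(u)=\int r_z(u-l)\,g(dl).
$$
Importation and individuals infected before time $0$ supply a background rate $\nu(u)$. This rate may be random, but it is measurable with respect to an initial $\sigma$-field $\mathcal F_0$.

The cases thus form a marked point process $\omega$ with predictable intensity $\Lambda_{s}\,\pi(dz)$, where
$$
\Lambda_u=\nu(u)+\sum_{z\in\omega}b_z(u).
$$
The filtration $\mathcal F_u$ is generated by $\mathcal F_0$ and the cases with onset up to $u$. We write
$$
\lambda(u)=\mathbb E\Lambda_u,\qquad \bar\omega(dz)=\lambda(s)\pi(dz),\qquad \tilde\omega(dz)=\omega(dz)-\Lambda_s\pi(dz).
$$

**Assumption (A).** For some $n\ge1$ and $B\ge1$, and for all $z$ and $u\le t$,
$$
b_z(u)\le B,\qquad n\le\nu(u)\le Bn,\qquad \operatorname{Var}\nu(u)\le Bn .
$$

Assumption (A) is in force throughout Sections 3 and 4. The letter $C$ denotes constants that depend only on $B$ and $t$.

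### 2.3. Target and Data

Let $A$ be the measurable set of cases counted in the compartment at time $t$. Put
$$
X=\omega(A),\qquad x=\mathbb EX>0,\qquad a(u)=K_u(A).
$$
The *line list* $\mathcal G$ is the $\sigma$-field generated by $\mathcal F_0$ and the restriction of $\omega$ to $A^c$. It contains the onset time and full history of every uncounted case, but no transmission links. Define
$$
\operatorname{mmse}=\mathbb E\operatorname{Var}(X\mid\mathcal G).
$$
If counted cases have not yet been hospitalized or died, the paths of $H$ and $F$ are functions of the line list. A lower bound on $\operatorname{mmse}$ then applies to every estimator based on those paths, with or without independent reporting noise.

## 3. Analysis of the Optimal Estimation Error

This section reduces the estimation problem to a deterministic one. Lemma 2 supplies estimators, Lemma 3 supplies lower bounds, and Theorem 1 shows that they match.

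### 3.1. Theoretical Framework

We use three standard facts.

1. *Isometry* [10]. For predictable $h$, we have $\mathbb E(\int h\,d\tilde\omega)^2=\mathbb E\int h^2\Lambda_s\,d\pi$ whenever the right side is finite.
2. *Likelihood* [11, Section 7.3]. Given $\mathcal F_0$, the law of $\omega$ has density $\exp(t-\int_0^t\Lambda_u\,du)\prod_{z\in\omega}\Lambda_{s(z)}$ with respect to the Poisson process of intensity $\pi$.
3. *Mecke's formula* [12, Theorem 4.1]. For that Poisson process $\eta$ and measurable $h\ge0$, we have $\mathbb E\sum_{z\in\eta}h(z,\eta)=\int\mathbb E\,h(z,\eta+\delta_z)\,\pi(dz)$.

Let $\|\cdot\|$ be the norm of $L^2(\bar\omega)$, and let $L^2_A$ be the subspace of functions vanishing off $A$. For $w\in L^2_A$ define
$$
Tw(u)=\frac1{\lambda(u)}\int w(z)\,b_z(u)\,\bar\omega(dz).
$$
This is the mean value of $w$ at the infector of a typical case with onset $u$, where background cases contribute zero. We regard $Tw$ also as a function of a case, through its onset time. Set
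$$
W=\sup_{0\ne w\in L^2_A}\frac{\big(\int w\,d\bar\omega\big)^2}{\|w-Tw\|^2}. \tag{2}
$$

**Lemma 1 (A priori bounds).** *For all $u\le t$ and $w\in L^2_A$,*
$$
n\le\lambda(u)\le Cn,\qquad \operatorname{Var}\Lambda_u\le Cn,\qquad \|Tw\|\le C\|w\|,\qquad \|w\|\le C\|w-Tw\|.
$$

The proof is in Appendix A. In particular $x\le Cn$ and $W<\infty$, and bounded functions $w$ suffice in (2).

### 3.2. Linear Estimators and a Dual Score

**Lemma 2 (Linear estimators).** *Let $G\in L^2(\bar\omega)$, and put*
$$
\bar G(u)=\int G\,dK_u,\qquad f(z)=G(z)-\int_0^t b_z(u)\bar G(u)\,du .
$$
*If $f=1$ almost everywhere on $A$, then the estimator*
$$
\hat X=\int_0^t\bar G(u)\nu(u)\,du-\sum_{z\in\omega,\ z\notin A}f(z)
$$
*is $\mathcal G$-measurable and has mean-square error $\|G\|^2$.*

*Proof.* By the definition of $\Lambda$,
$$
\int G\,d\tilde\omega=\sum_{z\in\omega}G(z)-\int_0^t\bar G\Lambda\,du=\sum_{z\in\omega}f(z)-\int_0^t\bar G\nu\,du=X-\hat X .
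$$
The isometry gives the error. ∎

**Lemma 3 (Dual score).** *For every bounded $w\in L^2_A$ there is a random variable $\Psi$ such that*
$$
\mathbb E[(X-Y)\Psi]=\int w\,d\bar\omega \tag{3}
$$
*for all square-integrable $\mathcal G$-measurable $Y$, and*
$$
\mathbb E\Psi^2\le(1+Cx/n^2)\,\|w-Tw\|^2 . \tag{4}
$$

*Proof. Step 1 (inserting one case).* Adding a case $z$ to $\omega$ raises the intensity by $b_z$. It therefore multiplies the likelihood by $\Lambda_sL_z(t)$, where, with $s'=s(z')$,
$$
L_z(u)=\exp\Big(-\int_0^ub_z(v)\,dv\Big)\prod_{z'\in\omega,\ s'\le u}\Big(1+\frac{b_z(s')}{\Lambda_{s'}}\Big).
$$
Mecke's formula, applied conditionally on $\mathcal F_0$, gives
$$
\mathbb E\sum_{z\in\omega}h(z,\omega)=\mathbb E\int h(z,\omega+\delta_z)\,\Lambda_sL_z(t)\,\pi(dz). \tag{5}
$$
This extends to signed $h$ when the left side is absolutely convergent. Define
$$
\Psi=\int w\,d\omega-\int w(z)\Lambda_sL_z(t)\,\pi(dz).
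$$
Inserting $z\in A$ increases $X$ by one and leaves $Y$ unchanged. Hence (5) with $h=w(z)(X-Y)$ gives
$$
\mathbb E[(X-Y)\Psi]=\mathbb E\int w(z)\Lambda_sL_z(t)\,\pi(dz).
$$
By (5) with $h=w$, the right side equals $\int w\,d\bar\omega$. This proves (3).

*Step 2 (the likelihood ratio).* The process $L_z$ equals $1$ up to time $s$ and satisfies
$$
L_z(u)=1+\int_{s'\le u}L_z(s'-)\,\frac{b_z(s')}{\Lambda_{s'}}\,\tilde\omega(dz'). \tag{6}
$$
Its predictable variation has density $L_z^2b_z^2/\Lambda\le(B^2/n)L_z^2$. By localization and Gronwall's inequality, $L_z$ is a square-integrable martingale with $\mathbb E[L_z(u)^2\mid\mathcal F_s]\le e^{B^2t/n}$. Thus, for $u>s$, the variable $\Lambda_sL_z(u-)$ has mean $\lambda(s)$, and Lemma 1 gives
$$
\operatorname{Var}\big(\Lambda_sL_z(u-)\big)\le\operatorname{Var}\Lambda_s+(e^{B^2t/n}-1)\,\mathbb E\Lambda_s^2\le Cn. \tag{7}
$$

*Step 3 (an exact variance identity).* Define the predictable processes
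$$
J_u=\int w(z)b_z(u)\Lambda_sL_z(u-)\,\pi(dz),\qquad D_u=J_u-\Lambda_u\,Tw(u).
$$
By Step 2, $\mathbb EJ_u=\lambda(u)Tw(u)$, so $\mathbb ED_u=0$. Substitute (6) into $\Psi$ and exchange the integrals, which are finite along each path. This gives
$$
\Psi=\int\Big(w(z)-\frac{J_s}{\Lambda_s}\Big)\tilde\omega(dz)=\int\Big(w-Tw-\frac{D_s}{\Lambda_s}\Big)\,d\tilde\omega .
$$
In the isometry the cross term is $-2\int(w-Tw)\,\mathbb ED_s\,d\pi=0$. Therefore
$$
\mathbb E\Psi^2=\|w-Tw\|^2+\int_0^t\mathbb E\frac{D_u^2}{\Lambda_u}\,du, \tag{8}
$$
provided the last term is finite, which we check next.

*Step 4 (the remainder).* Put $M=\int|w|\,d\bar\omega$. Then $\int|w|\,d\pi\le M/n$ and $|Tw|\le BM/n$. Also,
$$
D_u=\int w(z)b_z(u)\big[\Lambda_sL_z(u-)-\lambda(s)\big]\pi(dz)-Tw(u)\big[\Lambda_u-\lambda(u)\big].
$$
Minkowski's inequality, (7) and Lemma 1 give $\mathbb ED_u^2\le CM^2/n$. Since $\Lambda_u\ge n$, the last term of (8) is at most $CM^2/n^2$. Finally, $M^2\le x\|w\|^2\le Cx\|w-Tw\|^2$, which proves (4). ∎

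### 3.3. Main Estimation Result

**Theorem 1 (Optimal error).** *Under Assumption (A),*
$$
\frac{W}{1+Cx/n^2}\le\operatorname{mmse}\le W .
$$
*A linear estimator of the form in Lemma 2 has error exactly $W$.*

*Proof.* By (3) and the Cauchy–Schwarz inequality, $(\int w\,d\bar\omega)^2\le\operatorname{mmse}\cdot\mathbb E\Psi^2$. Using (4) and taking the supremum over bounded $w$ gives the lower bound.

By Lemma 1, the map $w-Tw\mapsto\int w\,d\bar\omega$ is a well-defined linear functional on a subspace of $L^2(\bar\omega)$. Its norm is $\sqrt W$. The Riesz theorem provides $G$ with $\|G\|^2=W$ and
$$
\int G\,(w-Tw)\,d\bar\omega=\int w\,d\bar\omega\qquad(w\in L^2_A).
$$
By Fubini's theorem the left side is $\int fw\,d\bar\omega$, with $f$ as in Lemma 2. So $f=1$ almost everywhere on $A$, and Lemma 2 applies. ∎

## 4. The Poisson Floor and Its Threshold

### 4.1. An Infector–Infectee Criterion

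Let $\varphi=T\mathbf 1_A$. For a typical case with onset $u$, the number $\varphi(u)$ is the probability that its infector is counted at time $t$. The probability that the case itself is counted is $a(u)$.

**Proposition 1 (Factor-two criterion).** *Under Assumption (A), if $\varphi\le2a$ almost everywhere, then*
$$
\operatorname{mmse}\ge\frac{x}{1+Cx/n^2}.
$$
*In particular, $\operatorname{mmse}\ge x-C$.*

*Proof.* Expanding the square gives
$$
\|\mathbf 1_A-\varphi\|^2=x-\int_0^t\lambda\,\varphi\,(2a-\varphi)\,du. \tag{9}
$$
This is at most $x$, so $W\ge x$. Apply Theorem 1, and use $x\le Cn$ for the last statement. ∎

Identity (9) displays the two effects of Section 1.1. The term $\varphi^2$ measures the information carried by secondary cases, and $2a\varphi$ measures the reproduction of the compartment.

**Corollary 1 (Total prevalence).** *Assume (A). Let the infectious periods be independent, with a common survival function $\Gamma$ satisfying $\Gamma(y+y')\le2\Gamma(y)\Gamma(y')$ for $y,y'\ge0$. While infectious, let each case infect at a bounded random time-dependent rate that is independent of its infectious period. Let latent periods be independent with law $g$. If $X$ counts the cases still infectious at time $t$, then $\operatorname{mmse}\ge x-C$.*

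*Proof.* Let $\bar r(s,v)$ be the mean infection rate at time $v$ of a case with onset $s$ that is still infectious. With $v=u-l$,
$$
\lambda(u)\varphi(u)=\int_{[0,u]} g(dl)\int_0^{v}\lambda(s)\,\bar r(s,v)\,\Gamma(t-s)\,ds .
$$
The same expression with $\Gamma(v-s)$ in place of $\Gamma(t-s)$ is at most $\lambda(u)$. Moreover,
$$
\Gamma(t-s)\le2\Gamma(v-s)\Gamma(t-v)\le2\Gamma(v-s)\Gamma(t-u).
$$
Since $a(u)=\Gamma(t-u)$, we obtain $\varphi\le2a$. ∎

The condition on $\Gamma$ holds, even without the factor $2$, for constant and exponential periods and for gamma periods of shape at least one. It places no restriction on how unequal the bounded individual infection rates are.

**Remark 1 (Rare compartments).** Suppose $x=o(n)$, with $B$ and $t$ fixed. Since $\varphi\le Bx/n$, identity (9) gives $W\ge x/(1+Cx/n)$. On the other hand,
$$
X-x=\tilde\omega(A)+\int_A(\Lambda_s-\lambda(s))\,d\pi
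$$
has standard deviation at most $\sqrt x+Cx/\sqrt n$. So both $\operatorname{mmse}/x$ and $\operatorname{Var}X/x$ tend to one. To leading order, the floor is attained by ignoring the data and reporting the mean.

### 4.2. The Sharp Floor for a Super-Spreading Class

Call a class *memoryless* if it has the following properties.

- A case joins it at onset with probability $\rho\in(0,1)$, and there is no other entry.
- A case that joined at time $s$ is still a member at time $v\ge s$ with probability $p(s)/p(v)$. Here $p$ is positive and nondecreasing, and $p(t)=1$. A constant exit rate $\alpha$ corresponds to $p(s)=e^{-\alpha(t-s)}$.
- Members infect at a common deterministic rate $b(v)$, and the resulting latent periods are independent with an arbitrary law $g$.

Non-members and former members may behave in any way allowed by Section 2.2. Let $X$ count the members at time $t$. The mean number of members at time $v$ is $y(v)/p(v)$, where
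$$
y(v)=\int_0^v\rho\,p(s)\lambda(s)\,ds,\qquad y(t)=x .
$$
The class has *transmission share at most* $\theta\in(0,1]$ if, for almost every $u$,
$$
\int_{[0,u]} b(u-l)\,\frac{y(u-l)}{p(u-l)}\,g(dl)\le\theta\,\lambda(u). \tag{10}
$$
In words, infections by members account for at most a fraction $\theta$ of the mean onset rate.

Put $c=\theta/\rho$. Define $\chi(\rho,\theta)=1$ for $c\le2$. For $c>2$, define
$$
\chi(\rho,\theta)=\frac{c-1}{q(c-q)},\qquad q=\min\Big\{\frac c2,\ \frac12+\sqrt{\frac14+\theta(c-1)}\Big\}. \tag{11}
$$
In this case $\chi<1$, because $q(c-q)-(c-1)=(q-1)(c-q-1)>0$.

**Theorem 2 (Sharp floor).**

*(i) Under Assumption (A), every memoryless class with entry probability $\rho$ and transmission share at most $\theta$ satisfies*
$$
\operatorname{mmse}\ge\frac{\chi(\rho,\theta)\,x}{1+Cx/n^2}.
$$

*(ii) The constant is optimal. For all $\rho$, $\theta$ and $\varepsilon>0$ there are $B$ and $t$ such that, for every $n\ge1$, some model satisfying the hypotheses of (i) admits a linear estimator with error at most $(\chi(\rho,\theta)+\varepsilon)\,x$.*

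*Proof.* For $c\le2$ set $q=1$.

*Step 1 (a power weight).* Take $w(z)=q\,y(s)^{q-1}\mathbf 1_A(z)$. Since $a=\rho p$, we have $\int_{s<v}w\,d\bar\omega=y(v)^q$. In particular $\int w\,d\bar\omega=x^q$.

A counted case is a member from its onset until $t$. Therefore
$$
\lambda(u)Tw(u)=\int_{[0,u]} b(u-l)\,y(u-l)^q\,g(dl)\le\theta\,\lambda(u)\,p(u)\,y(u)^{q-1},
$$
by (10) and the monotonicity of $p\,y^{q-1}$. Write $Tw=\eta\,p\,y^{q-1}$, where $0\le\eta(u)\le\theta$. Expanding the square gives
$$
\|w-Tw\|^2=\int_0^t\Big[q^2+p\Big(\frac{\eta^2}{\rho}-2q\eta\Big)\Big]y^{2q-2}\,y'\,du .
$$
By convexity in $\eta$, and since $p\le1$, the bracket is at most $q^2+\theta\max\{c-2q,0\}$. Hence
$$
W\ge\frac{(2q-1)\,x}{q^2+\theta\max\{c-2q,0\}}. \tag{12}
$$

*Step 2 (evaluating the constant).* For $c\le2$, inequality (12) reads $W\ge x$. For $c>2$, put
$$
\theta'=\frac{q(q-1)}{c-1}.
$$
By (11), $0<\theta'\le\theta$, and either $\theta'=\theta$ or $q=c/2$. In both cases the denominator of (12) equals
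$$
q^2+\theta'(c-2q)=\frac{q(2q-1)(c-q)}{c-1}.
$$
Thus $W\ge\chi x$, and Theorem 1 gives (i).

*Step 3 (the extremal epidemic).* For $c\le2$, take $\nu=n$ and no transmission. Then $X$ is Poisson, and the constant estimator $x$ has error $x$.

For $c>2$, let the latent period be zero. Let members infect at rate $1$, and let nobody else transmit. Take $p(s)=\theta'/\theta$ for $s<t$. Thus nobody leaves the class before time $t$, when each member is independently retained with probability $\theta'/\theta$. Choose
$$
\nu(u)=n\big[(1-\theta)e^{u/c}+\theta\big].
$$
The equation $\lambda(u)=\nu(u)+\rho\int_0^u\lambda$ has the solution $\lambda(u)=ne^{u/c}$. The mean class size at $u<t$ is $\theta n(e^{u/c}-1)$, so (10) holds. Assumption (A) holds with $B=e^{t/c}$. Finally,
$$
x=\theta'n(e^{t/c}-1),\qquad a=\frac{\theta'}c=\frac{q(q-1)}{c(c-1)},\qquad 1-a=\frac{(c-q)(c+q-1)}{c(c-1)}.
$$

*Step 4 (the extremal estimator).* Put $k=(q-1)/(c-q)=\theta'\chi$. Direct substitution gives
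$$
a-k(1-a)=-\frac{q-1}{c},\qquad a+k^2(1-a)=\frac{k(2q-1)}{c}.
$$
Let $h(s)=e^{-(q-1)(t-s)/c}$. Define $G=h(s)$ on $A$ and $G=-kh(s)$ off $A$. The first identity gives $\bar G=-h'$. Hence, on $A$,
$$
f=h(s)+\int_s^th'(u)\,du=1 .
$$
By Lemma 2 and the second identity, the associated estimator has error
$$
\|G\|^2=\frac{k(2q-1)}c\int_0^th(s)^2\,ne^{s/c}\,ds\le kn\,e^{t/c}=\frac{\chi\,x}{1-e^{-t/c}} .
$$
Taking $t$ large proves (ii). ∎

**Remark 2 (Data needed to beat the floor).** When $\theta'=\theta$, the estimator of Step 4 is a constant plus an exponentially weighted count of the onsets of non-members. Aggregate case counts then suffice. By (11), this situation occurs for every fixed $c>2$ once $\rho$ is small enough.

**Table 2.** Values of the sharp floor.

| Share of cases $\rho$ | Share of transmission $\theta$ | $\chi$ | RMSE factor $\sqrt\chi$ |
|---|---|---|---|
| any | $\le2\rho$ | 1 | 1 |
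| 0.2 | 0.8 | 0.750 | 0.87 |
| 0.1 | 0.8 | 0.472 | 0.69 |
| 0.01 | 0.5 | 0.201 | 0.45 |
| 0.001 | 1 | 0.032 | 0.18 |

Condition (10) always holds with $\theta=1$. Thus $\chi(\rho,1)$ is a large-population floor for every memoryless class, and $\chi(\rho,1)\sim\sqrt\rho$ as $\rho\to0$.

## 5. Results for the Nine-Compartment Model

We now use the calibrated rates of Section 2.1. Write $\bar E(v)=\mathbb EE_v$. Let $I_1^\circ(v)$, $I_2^\circ(v)$ and $P^\circ(v)$ be the mean numbers in the three infectious compartments whose current infectious period began after time $0$. For example,
$$
P^\circ(t)=\mathbb EP_t-P_0e^{-\alpha_Pt}.
$$
Define
$$
U_\alpha(v)=\int_0^v\kappa\bar E(v-\tau)e^{-\alpha\tau}\,d\tau .
$$
Because $\alpha_1-m=\alpha_2$, both versions of the model satisfy
$$
I_1^\circ=\rho_1U_{\alpha_1},\qquad I_1^\circ+I_2^\circ=(1-\rho_2)U_{\alpha_2},\qquad P^\circ=\rho_2U_{\alpha_P}. \tag{13}
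$$

The following comparison makes the results independent of the inputs.

**Lemma 4 (Comparison of occupancies).** *For each $v$ and for $\alpha>\kappa'$, the quantity $U_\alpha(v)$ is nonincreasing in $\alpha$, and $(\alpha-\kappa')U_\alpha(v)$ is nondecreasing in $\alpha$.*

*Proof.* The first claim is immediate. The inflow to $E$ is nonnegative, so $\bar E'\ge-\kappa'\bar E$. Hence $\tilde E(s)=e^{\kappa's}\bar E(s)$, extended by zero to $s<0$, is nondecreasing. A change of variables gives
$$
(\alpha-\kappa')U_\alpha(v)=\kappa e^{-\kappa'v}\int_0^\infty\tilde E\Big(v-\frac{\tau}{\alpha-\kappa'}\Big)e^{-\tau}\,d\tau ,
$$
which is nondecreasing in $\alpha$. ∎

### 5.1. Super-Spreaders in the Full Nonlinear Model

The next bound uses the similarity of $I_2$ and $P$ that underlies the swap direction discussed in [1].

**Theorem 3 (Finite-population floor).** *Consider the individual-based model at the calibrated rates, with any $N$, any deterministic initial state, and any bounded deterministic inputs $\beta,w_1\ge0$. For every $t$, every estimator $\hat P$ based on the exact paths of $H$, $F$ and $V$ over $[0,t]$ satisfies*
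$$
\mathbb E(P_t-\hat P)^2\ge0.995\,P^\circ(t).
$$
*The bound remains valid if the paths of $S$, $E$, $I_1$, $R$ and $I_2+P$ are observed as well.*

*Proof. Step 1 (enlarging the data).* Merge $I_2$ and $P$ into one compartment. Reveal the path over $[0,t]$ of every individual in the merged model, together with all initial labels. This determines every observation in the statement. What remains hidden is the label, $I_2$ or $P$, of each stay in the merged compartment that was entered from $E$.

*Step 2 (the posterior law).* The two labels contribute equally to $\Phi$. Hence the label of one stay affects no transition rate outside that stay. The likelihood of a labelled history is therefore a function of the revealed data times one factor for each stay, and the hidden labels are conditionally independent.

Consider a stay that is in progress at time $t$ and has lasted $\tau$ days. Its factor is $\rho_2e^{-\alpha_P\tau}$ for label $P$ and $\rho_3e^{-\alpha_2\tau}$ for label $I_2$. Since $\alpha_2-\alpha_P=r_2$, the posterior probability of label $P$ is
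$$
\varpi(\tau)=\frac{\rho_2}{\rho_2+\rho_3e^{-r_2\tau}}\le\frac{\rho_2}{\rho_3}\,e^{r_2\tau}.
$$

*Step 3 (averaging).* The conditional variance of $P_t$ is the sum of $\varpi(1-\varpi)$ over these stays. Its expectation equals the expected sum of $1-\varpi$ over those among them whose label is $P$. So the error is at least
$$
\int_0^t(1-\varpi(\tau))\,\rho_2\kappa\bar E(t-\tau)e^{-\alpha_P\tau}\,d\tau\ \ge\ \rho_2U_{\alpha_P}(t)-\frac{\rho_2^2}{\rho_3}U_{\alpha_P-r_2}(t).
$$
By (1) and Lemma 4, $U_{\alpha_P-r_2}\le(105/55)\,U_{\alpha_P}$. Since $(0.001/0.419)(105/55)<0.005$, the claim follows from (13). ∎

### 5.2. All Infected Compartments in the Branching Version

The compartments $I_1$ and $I_2$ are not rare. For them we use the factor-two criterion.

**Theorem 4 (Floor for every transmission history).** *Consider the branching version at the calibrated rates, with any measurable $0\le b\le B$. Let $E_0$ be Poisson with mean $n$. Let the other initial counts be deterministic, with at most $Bn$ infectious individuals. For estimators based on the exact paths of $H$ and $F$ over $[0,t]$:*

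*(i) The mean-square error for $E_t$ is at least $\bar E(t)$.*

*(ii) The mean-square errors for $I_1$, $I_2$ and $P$ at time $t$ are at least $I_1^\circ(t)-C$, $I_2^\circ(t)-C$ and $P^\circ(t)-C$, respectively. The corresponding bound holds for any sum of these three compartments. The constant $C$ depends only on $B$ and $t$.*

*Proof. Step 1 (Assumption (A)).* Let $\mathcal F_0$ contain the complete histories of those who are infectious or hospitalized at time $0$. The latent law is $g(dl)=\kappa e^{-\kappa'l}dl$. The background rate $\nu(u)$ is $n\kappa e^{-\kappa'u}$ plus at most $Bn$ independent terms in $[0,1.5B]$.

So (A) holds with $n\kappa e^{-\kappa't}$ in place of $n$ and a larger value of $B$, provided $n\kappa e^{-\kappa't}\ge1$. For smaller $n$ all the means in (ii) are at most $C$, and (ii) is trivial.

*Step 2 (the latent compartment).* Given the history of an infector, its infectees, marked by their latent fates, form a Poisson process. Those still latent at $t$ are therefore independent of those with onset by $t$, and they do not affect $\omega$. The same holds for the initial latent individuals. Given $\mathcal F_0$ and $\omega$, the count $E_t$ is thus Poisson. Its expected conditional variance is $\bar E(t)$, which proves (i).

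*Step 3 (transmission shares).* Index the classes $I_1,I_2,P$ by $j$. Write
$$
(x_j^\circ)=(I_1^\circ,I_2^\circ,P^\circ),\qquad(\varrho_j)=(\rho_1,\rho_3,\rho_2),\qquad(\xi_j)=(1,1.5,1.5).
$$
Put $U=U_{\alpha_2}$. By (1) and Lemma 4,
$$
\tfrac{155}{160}U\le U_{\alpha_1}\le U\le U_{\alpha_P}\le\tfrac{155}{105}U .
$$
It follows from (13) that
$$
\sum_j\xi_jx_j^\circ=1.5\sum_jx_j^\circ-0.5\,I_1^\circ\ge(1.5-0.29)\,U=1.21\,U .
$$
The three ratios $\xi_jx_j^\circ\big/\big(\varrho_j\sum_i\xi_ix_i^\circ\big)$ are therefore at most
$$
\frac1{1.21}<0.83,\qquad\frac{1.5\,\big(0.999-0.58\cdot\frac{155}{160}\big)}{0.419\cdot1.21}<1.30,\qquad\frac{1.5\cdot\frac{155}{105}}{1.21}<1.83 .
$$
Let $\iota(v)$ be the total mean infection rate, which is at least $b\sum_j\xi_jx_j^\circ$. We have shown that
$$
b(v)\,\xi_j\,x_j^\circ(v)\le1.83\,\varrho_j\,\iota(v). \tag{14}
$$

*Step 4 (the criterion).* Fix a nonempty set of infectious classes as the target. Let $h_j(\tau)$ be the probability that an individual in class $j$ is in the target $\tau$ days later. Then $a(u)=\sum_j\varrho_jh_j(t-u)$.

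The backward equation is $h'=Qh$, where $Q$ is the sub-generator on the three classes. The row vector
$$
\varrho^\top Q=(-\rho_1\alpha_1,\ \rho_1m-\rho_3\alpha_2,\ -\rho_2\alpha_P)
$$
has negative entries, so $a$ is nondecreasing in $u$. With $v=u-l$, the Markov property and (14) give
$$
\lambda(u)\varphi(u)=\int_{[0,u]}\sum_jb(v)\xi_jx_j^\circ(v)h_j(t-v)\,g(dl)\le1.83\int_{[0,u]}\iota(v)a(v)\,g(dl)\le1.83\,a(u)\lambda(u).
$$
Hence $\varphi\le2a$. The paths of $H$ and $F$ are $\mathcal G$-measurable, and the contribution of the initially infectious individuals to the target is $\mathcal F_0$-measurable. Proposition 1 proves (ii). ∎

### 5.3. Epidemiological Interpretation

When $P^\circ(t)=14$, Theorem 3 gives an RMSE of at least $3.7$ persons. This holds even with noise-free continuous records and known parameters. The one-person error in [1] therefore has no counterpart for actual counts, which confirms the authors' reading of it as mean tracking.

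In the branching version, the calibrated super-spreaders with onset after time $0$ never cause more than $1.83$ times their share of cases, whatever the transmission history. This is below the threshold. Stronger super-spreading can cross it, but the possible gain is modest. A memoryless class with $10\%$ of cases and at most $80\%$ of transmission, comparable to the concentration estimated in [13], allows the large-population RMSE to fall at most about $31\%$ below the Poisson value.

## 6. Conclusion

In large branching epidemics observed through a line list, the optimal error in a hidden count is governed by the mean relation between cases and their infectors. The Poisson floor holds, up to an additive constant, when infectors are at most twice as likely to be counted as their infectees. For memoryless classes, (11) gives the exact worst-case constant and shows that the factor two cannot be improved. The calibrated nine-compartment model lies below this threshold. Its super-spreader count obeys the floor to within half a percent at every population size, once the initial super-spreaders are excluded from the mean.

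### Limitations and Directions for Future Work

The constants $C$ come from Gronwall's inequality and grow rapidly with the horizon. Theorem 4(ii) is therefore a large-population statement, and we do not claim that it is numerically informative over the $150$-day Italian window. Theorem 3 has no such restriction, but it uses the equal transmissibility of $I_2$ and $P$.

Theorem 2(ii) establishes sharpness over the stated class of models. A particular model with $\theta>2\rho$ may still obey the floor, and (2) decides this asymptotically.

Contact tracing and prevalence surveys are not functions of the line list and are not covered. The threshold under random susceptible depletion remains open.

## Appendix A. Proof of Lemma 1

*Step 1 (the mean).* The number of cases is dominated by a pure birth process with per-capita rate $B$ and immigration rate $Bn$. It therefore has finite moments of all orders. Taking expectations in the definition of $\Lambda$ gives
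$$
n\le\lambda(u)\le Bn+B\int_0^u\lambda(s)\,ds ,
$$
so $\lambda\le Bne^{Bt}$.

*Step 2 (the variance).* We have
$$
\Lambda_u-\lambda(u)=\nu(u)-\mathbb E\nu(u)+\int b_z(u)\,\tilde\omega(dz)+\int b_z(u)\big(\Lambda_s-\lambda(s)\big)\pi(dz).
$$
Let $d(u)$ be the standard deviation of $\Lambda_u$. Assumption (A), the isometry and Minkowski's inequality give
$$
d(u)\le C\sqrt n+B\int_0^ud(s)\,ds .
$$
Gronwall's inequality yields $d(u)\le C\sqrt n$.

*Step 3 (the operator $T$).* Put $\zeta(u)=\int_{s\le u}w^2\,d\bar\omega$. Since $b_z(u)$ vanishes unless $s<u$,
$$
|Tw(u)|\le\frac Bn\int_{s\le u}|w|\,d\bar\omega .
$$
The total mass of $\bar\omega$ is at most $Cn$, so the Cauchy–Schwarz inequality gives $\lambda(u)\,Tw(u)^2\le C\zeta(u)$. Integrating shows that $\|Tw\|\le C\|w\|$.

Writing $w=(w-Tw)+Tw$, we also obtain
$$
\zeta(u)\le2\|w-Tw\|^2+C\int_0^u\zeta(s)\,ds .
$$
Gronwall's inequality gives $\|w\|^2=\zeta(t)\le C\|w-Tw\|^2$. ∎
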